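# The single machine weighted mean squared deviation problem with integer starting times is fixed-parameter tractable in the largest processing time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the weighted sum of squared deviations of completion times from a common due date on one machine. For $n$ jobs with integer processing times at most $P$, we show that an optimal schedule with integer starting times can be found in $P^{O(P)}n^8$ arithmetic operations, for arbitrary weights and any due date. With real starting times, and for the weighted completion time variance problem, we obtain an exact solution with an extra factor equal to the total (integer) weight, or a $(1+\varepsilon)$-approximation with an extra factor $n/\varepsilon$. The main tool is a proximity theorem. Among consecutive jobs whose weight-to-length ratios are within a constant factor, an optimal schedule and every optimal solution of a transportation relaxation complete the same number of jobs of each length within each distance of the due date, up to $(P\log n)^{O(1)}$.

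*Keywords:* Scheduling; Single machine; Common due date; Fixed-parameter tractability; Proximity

## 1. Introduction

In the weighted mean squared deviation problem (WMSDP), $n\ge2$ jobs are processed without preemption on a machine that is available from time 0. Job $j$ has a positive integer processing time $p_j$ and a positive rational weight $w_j$. Given an integer due date $d\ge0$, the goal is to minimize $\sum_j w_j(C_j-d)^2$, where $C_j$ is the completion time of $j$. For $d\ge\sum_jp_j$ and real starting times, this is the weighted completion time variance (WCTV) problem of Merten and Muller (1972), which is NP-hard even for unit weights (Kubiak, 1993).

Pereira and Vásquez (2017) solved the WMSDP with integer starting times by branch-and-cut on a time-indexed formulation. Their experiments vary the number of jobs and the largest processing time, and their search trees stay small even with hundreds of jobs. This raises two questions. Can the combinatorial difficulty be confined to the processing times, whatever the weights? Must an optimal schedule lie close to an optimal solution of a linear relaxation?

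**Contributions of this work.** Let $P=\max\{2,\max_jp_j\}$. We answer the first question as follows.

**Theorem 1.**

(a) *The WMSDP with integer starting times can be solved exactly in $P^{O(P)}n^8$ arithmetic operations on numbers of polynomial length.*

(b) *The WMSDP with real starting times and the WCTV problem can be solved exactly in $P^{O(P)}n^8W$ operations if the weights are integers with sum $W$. For arbitrary weights and $0<\varepsilon\le1$, they can be approximated within $1+\varepsilon$ in $P^{O(P)}n^9/\varepsilon$ operations.*

Thus the problem in (a) is fixed-parameter tractable in $P$ alone, and polynomial for $P=O(\log n/\log\log n)$. The proof rests on Theorem 2, which answers the second question for a transportation relaxation when the ratios $w_j/p_j$ have bounded spread. A decomposition of the optimal schedule removes that restriction from the algorithm.

**Related work.** Pseudo-polynomial algorithms are known for unit weights (see Srirangacharyulu & Srinivasan, 2013) and for agreeable weights (Cai, 1995). In both cases the order of the jobs on each side of the due date is known in advance. With arbitrary weights, the better order of two adjacent jobs depends on when they are processed. Work on this case has produced lower bounds and cutting-plane methods (Nessah & Chu, 2010; Pereira & Vásquez, 2017; Nasini & Nessah, 2025). To our knowledge, the best previous bound in terms of $P$ is the $n^{O(P)}$ of the elementary dynamic program recalled in Section 5.

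Mnich and Wiese (2015) showed that makespan minimization on identical machines is fixed-parameter tractable in $P$, and we use their device of exchanging groups of jobs with equal total length. Further results on this parameter appear in Knop and Koutecký (2018), Mnich and van Bevern (2018) and Bringmann et al. (2026). Here there may be $n$ job types and there is no fixed job order. General proximity bounds, such as that of Eisenbrand and Weismantel (2020), grow with the number of constraints, which is at least $n$ in the time-indexed formulation.

Relaxations that split jobs into unit pieces are well known (Sourd & Kedad-Sidhoum, 2003; Bülbül et al., 2007), and Pan and Shi (2007) relate them to the time-indexed bound. Our rounding is a form of random $\alpha$-point scheduling (see Goemans et al., 2002). Lemma 3 uses the standard sensitivity argument for convex flows (see Hochbaum & Shanthikumar, 1990).

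**Outline of the paper.** Section 2 decomposes an optimal schedule. Section 3 describes the relaxation and its dual. Section 4 proves the proximity theorem, Section 5 gives the algorithm, and Section 6 concludes.

## 2. Structural properties

Move the origin of time to the due date. The objective becomes $\sum_jw_jC_j^2$, and no job may start before $-d$. Shifting jobs towards the origin shows that an optimal schedule has no idle time and covers the origin (compare Property 1 of Pereira & Vásquez, 2017). Unit shifts give the same conclusion for integer starting times.

The *ratio* of job $j$ is $\rho_j=w_j/p_j$. Jobs are numbered by non-increasing ratio, and *class* $p$ consists of the jobs of length $p$.

Fix a real number $s\in[-\sum_jp_j,0]$, and let $\sigma$ be optimal among the schedules that start at $s$ and have no idle time. The *radius* of $j$ is $x_j=|C_j|\le nP$. The job is on the *tardy side* if $C_j>0$, and on the *early side* otherwise. By exchanging jobs of equal length, we may assume that $\sigma$ is *sorted*: within a class, radii are non-decreasing in the job number.

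**Property 1.** *There is an absolute constant $c$ such that, if $k$ and $i$ are on the same side and $10P\le x_k<x_i$, then $\ln(\rho_i/\rho_k)\le cP^2/x_k$.*

**Proof.** If a job $j$ immediately precedes a job $l$, exchanging them does not help, so
$$\rho_l(2C_l-p_j)\le\rho_j(2C_l-p_l).$$
Taking logarithms shows that, on either side, $\ln\rho_j+p_j/(2C_j)$ increases by at most $O(P^2/x_j^2)$ from one job to the next one outwards. Radii on one side differ by at least 1, so summation proves the claim. □

A set of jobs is a *ring* if its early jobs are consecutive in $\sigma$ and its tardy jobs are consecutive in $\sigma$. A set is *closed* if, with each job, it contains all jobs of smaller radius on the same side and all lower-numbered jobs of the same class. A closed set occupies a single interval of time.

**Property 2.** *There are closed sets $B_0\subseteq B_1\subseteq\dots\subseteq B_m=\{1,\dots,n\}$ with $|B_0|=O(P^3)$ such that:*

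(a) *each $B_i$ consists of an initial segment $\{1,\dots,k\}$, possibly empty, and $O(P^3\log n)$ further jobs;*

(b) *each $B_{i+1}\setminus B_i$ is a ring whose ratios are within a factor 4.*

**Proof.** Let $Z$ be the closed set of jobs of radius at most $c'P^3$, where $c'$ is a large constant. For $\lambda>0$ let $H(\lambda)=\{j:\rho_j\ge\lambda\}$, and let $B(\lambda)$ be the smallest closed set containing $H(\lambda)\cup Z$.

A job $k\in B(\lambda)\setminus(H(\lambda)\cup Z)$ is reached from $H(\lambda)$ by a chain of applications of the two closure rules. Radii never increase along the chain. If it contains two jobs of one class, the later has the lower number and can be reached from the earlier in one step. A shortest chain therefore changes class fewer than $P$ times. Steps within a class do not decrease the ratio, so Property 1 gives
$$0<\ln(\lambda/\rho_k)\le cP^3/x_k\le\ln2. \tag{1}$$

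Take $\lambda_i=2^{\upsilon-i}$ for $i\in\mathbb Z$, with $\upsilon$ uniform in $[0,1)$. The expected number of pairs $(\lambda_i,k)$ with $k\notin Z$ that satisfy (1) is $O(P^3\sum_{k\notin Z}1/x_k)=O(P^3\log n)$. Hence for some $\upsilon$ all sets $B(\lambda_i)$ satisfy (a). By (1), the ratios in $B(\lambda_{i+1})\setminus B(\lambda_i)$ lie in $[\lambda_i/4,\lambda_i)$. □

## 3. Mathematical formulation

Divide time into unit *slots* aligned with $s$, and identify each slot with its midpoint. Put
$$q_j(t)=\rho_j(t+p_j/2)^2 .$$
The sum of $q_j$ over $p_j$ consecutive slots ending at time $C$ is $w_jC^2+w_j(p_j^2-1)/12$. These slot costs therefore reproduce the objective up to a constant.

For a set $S$ of jobs, let $T(S)$ be the set of slots that it occupies in $\sigma$. A *splitting* of $S$ is a map $y:T(S)\to S$ that gives $p_j$ slots to each job $j$. Its cost is $F(y)=\sum_tq_{y(t)}(t)$, and minimizing $F$ is a transportation problem. We also regard $\sigma$ as a splitting of $S$.

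If $y(t)=i$ and $y(t')=k$, exchanging the two slots saves
$$(t-t')\big[(\rho_i-\rho_k)(t+t')+w_i-w_k\big]. \tag{2}$$
A splitting is *sorted* if, in each class $p$, lower-numbered jobs receive the slots with smaller $|t+p/2|$. Sorting does not increase the cost or change the class that occupies any slot. Define
$$n_p^S(x)=\#\{j\in S:p_j=p,\ x_j\le x\},\qquad n_p^y(x)=\tfrac1p\,\#\{t:p_{y(t)}=p,\ |t+p/2|\le x\}.$$

**Theorem 2.** *Let $S_0$ be a ring of $\sigma$, for instance the set of all jobs, whose ratios are within a factor $\Gamma\ge1$. Every optimal splitting $y$ of $S_0$ satisfies*
$$|n_p^{S_0}(x)-n_p^y(x)|\le(P\,\Gamma\log_2n)^{O(1)}\qquad\text{for all }p\text{ and }x\ge0 .$$

**Conventions.** Until the end of Section 4, scale the weights so that the ratios in $S_0$ lie in $[1,\Gamma]$. We write $A\lesssim B$ if $A\le(P\Gamma\log_2n)^{c}B$ for an absolute constant $c$. *Few* means $\lesssim1$.

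The quantities $K_1,\dots,K_4$ below are fixed powers of $P\Gamma\log_2n$, chosen in this order. The quantity $x_*$ is a sufficiently large fixed power, chosen last. No implied constant before Section 4.5 depends on $x_*$.

Let $S_1$ be the ring formed by the jobs of $S_0$ with radius at least $x_*$. Except in Lemma 3, all sets $S$ below are non-empty subsets of $S_1$. For such a set:

- the *hull* $\bar S$ consists of $S$ and all jobs lying between two jobs of $S$ on the same side;
- $X$ and $x_{\min}$ are the largest and smallest radii in $S$, and $L=X-x_{\min}+P$;
- $\rho_0$ is the smallest ratio in $S$, and $\tilde\rho_j=\rho_j-\rho_0$;
- $\Delta$ is the largest difference of two ratios in $S$, and $\delta$ is the largest such difference within a class;
- $M=1+\max_{j\in S}x_j\tilde\rho_j$.

None of $L,\Delta,\delta,M$ increases on passing to a subset.

### 3.1. Rounding a splitting

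A splitting is *balanced* if each class $p$ occupies a multiple of $p$ slots on each side.

**Lemma 1.** *Every balanced splitting $z$ of $S$ satisfies*
$$F(\sigma)-F(z)\lesssim X\delta+L\Delta+L/x_{\min}. \tag{3}$$
*If moreover $\bar S\setminus S$ has few jobs and $|t|\tilde\rho_{z(t)}\lesssim M$ for all $t$, then $F(\sigma)-F(z)\lesssim M$.*

**Proof.** We may sort $z$. This preserves the last hypothesis: if job $j$ of class $p$ receives slot $t$, some job of that class with at least its ratio previously had a slot at least as far from $-p/2$.

For each class $p$, choose $U_p\in\{1,\dots,p\}$ uniformly and independently. Number the slots of the class in time order, and mark those whose number is congruent to $U_p$ modulo $p$. The first $k$ jobs of the class occupy $kp$ consecutively numbered slots, so every job receives exactly one mark. Each job of $\bar S\setminus S$ keeps its slots in $\sigma$ and marks the first one.

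On each side, process the jobs without preemption in the order of their marks. Since $z$ is balanced, they exactly fill the interval that $\bar S$ occupies on that side. Leaving all other jobs in place gives a schedule, which costs at least as much as $\sigma$.

Suppose that $j\in S$ has length $p$ and mark $t$. Its new midpoint is
$$t+e(t)+\xi,\qquad e(t)=(p+1)/2-U_p .$$
Here $\xi$ is the sum, over the other classes $p'$, of $p'$ times the number of earlier marks minus the number of earlier slots. Thus $\xi$ has mean zero, is independent of $U_p$, and satisfies $|\xi|\le P^2$. The midpoint of a job of $\bar S\setminus S$ also moves by at most $P^2$, with mean zero.

Replace every $q_j$ by $\tilde q_j=q_j-\rho_0t^2$, which does not affect cost differences. A job with midpoint $m$ now costs $p_j\tilde q_j(m)+\tilde\rho_jp_j(p_j^2-1)/12$. Each slot of class $p$ is marked with probability $1/p$. Expanding the quadratics and taking expectations gives
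$$F(\sigma)-F(z)\le\sum_{t\in T(S)}\tilde q_{z(t)}'(t)\,e(t)+O(P^5)\sum_{k\in\bar S}\max\{\tilde\rho_k,0\}. \tag{4}$$

Along the slots of one class on one side, the numbers $e(t)$ have total zero and partial sums of absolute value at most $P^2$. Also $\tilde q_j'(t)=\tilde\rho_j(2t+p_j)+\rho_0p_j$. By summation by parts, the first sum in (4) is at most $P^2V$, where $V$ is the total variation of $\tilde\rho_{z(t)}(2t+p)$ along these sequences.

Ratios are monotone along each sequence, so $V\lesssim X\delta+L\Delta$. The hull has at most $2L$ jobs, and each has $\tilde\rho_k\lesssim\Delta+1/x_{\min}$ by Property 1. This proves (3).

Under the additional hypotheses, each dyadic range of $|t|$ contributes $\lesssim M$ to $V$. The last sum in (4) is $\lesssim1+M\sum_{j\in S}1/x_j\lesssim M$. □

### 3.2. Properties of the optimal solutions to the relaxation

Let $y$ be an optimal splitting of $S$. For each job, pair its $\sigma$-slots with its $y$-slots, and call each pair a *piece*.

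**Property 3.** *Every slot $t\in T(S)$ satisfies $|t|\tilde\rho_{y(t)}\lesssim M$.*

**Proof.** Let $i=y(t)$. The claim is immediate if $x_i\ge|t|/4$. Otherwise a piece of $i$ leaves the interval $(-|t|/3,|t|/3)$ on passing from $\sigma$ to $y$. So a piece of some job $k$ enters it, at a slot $t'$. Then $\tilde\rho_k\le4M/|t|$. Since (2) is non-positive, $\rho_i-\rho_k\lesssim1/|t|$. □

By linear programming duality, there are constants $\beta_j$ such that the parabolas $Q_j=q_j-\beta_j$ and their lower envelope $\psi=\min_{j\in S}Q_j$ satisfy $Q_{y(t)}(t)=\psi(t)$ on $T(S)$. Hence every splitting $z$ satisfies
$$F(z)-F(y)=\sum_{t\in T(S)}\big(Q_{z(t)}(t)-\psi(t)\big). \tag{5}$$
We write $r(t)=Q_{\sigma(t)}(t)-\psi(t)\ge0$.

We now organize the dual solution into a tree, an analogue for parabolas of the medial axis of a planar region. Let $G$ be the set of all slots in $[-X-3P,X+3P]$, occupied or not. Suppose that a polynomial $Q$ of degree at most two is at least $\psi$ on $G$ and equals $\psi$ somewhere on $G$. Let $I(Q)=[a,b]$ be the interval spanned by these contact points. The *level* of $Q$ is its coefficient of $t^2$.

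Start from $Q_j$ and subtract a growing multiple of $(t-a)(t-b)$. When a new contact appears outside $[a,b]$, enlarge the interval and continue. This defines a *path* of polynomials $Q_j^\lambda$, one for each level $\lambda\le\rho_j$:
$$Q_j^\lambda(t)=Q_j(t)-\int_\lambda^{\rho_j}(t-a_\mu)(t-b_\mu)\,d\mu. \tag{6}$$
All of them are at least $\psi$ on $G$, and their intervals grow as $\lambda$ decreases.

Paths that meet coincide from then on. All paths eventually meet, because their intervals eventually span $G$. They therefore form a tree, which we equip with the length element $(b-a)\,d\lambda$. Job $j$ is identified with the point $Q_j$.

The *cluster* $\mathcal C(Q)$ of a point $Q$ is the set of jobs whose paths contain $Q$. An *exit* of $Q$ is a $\sigma$-slot of $\mathcal C(Q)$ outside $I(Q)$. The *spine* is the set of points with $a<0<b$.

**Lemma 2.**

(a) *The intervals of two distinct points of equal level are weakly separated. All $y$-slots of $\mathcal C(Q)$ lie in $I(Q)$, and they include every slot of $T(S)$ interior to $I(Q)$.*

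(b) *Integrating over the points of which $t$ is an exit,*
$$r(t)\ge\int(t-a)(t-b)\,d\lambda\ge\int\big|\operatorname{conv}([a,b]\cup\{t\})\big|\,d\lambda .$$

(c) *On the part of any path outside the spine, $\int|a+b|\,d\lambda\le(P+1)\Gamma$.*

(d) *The squared distance between jobs $i$ and $j$ is at most the discriminant of $Q_i-Q_j$.*

**Proof.** (a) Two distinct points of equal level differ by a non-constant affine function. It is non-positive at the contacts of one and non-negative at those of the other, so its zero separates their intervals.

The $y$-slots of $j$ are contacts of $Q_j$, so they lie in every interval on its path. Now let $t$ be interior to $I(Q)$, let $i=y(t)$, and let $\lambda$ be the level of $Q$. The function $Q_i-Q$ is non-negative at $a$ and $b$ and non-positive at $t$, so $\rho_i\ge\lambda$. Since $t\in I(Q_i^\lambda)$, separation forces $Q_i^\lambda=Q$.

(b) Apply (6) to $j=\sigma(t)$ at the highest level $\lambda$ whose interval contains $t$, and use $Q_j^\lambda(t)\ge\psi(t)$. The second inequality holds because an exit is at distance at least 1 from the interval.

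(c) The linear coefficient of $Q=Q_j^\lambda$ is $w=w_j+\int_\lambda^{\rho_j}(a_\mu+b_\mu)\,d\mu$. Suppose that $a\ge0$, and take $a'\in G\cap(-a-P-1,-a-P]$. Every $q_k$ is at least as large at $a'$ as at $a$. So $Q(a')\ge\psi(a')\ge\psi(a)=Q(a)$, which gives $w\le\lambda|a+a'|\le(P+1)\Gamma$. If $b\le0$, the point of $G$ in $(-b,-b+1]$ similarly gives $w\ge-\Gamma$. In both cases the integrand has constant sign, and $0<w_j\le P\Gamma$.

(d) By (6),
$$Q_i-Q_j=\int\pm(t-a)(t-b)\,d\lambda, \tag{7}$$
with the plus sign on the branch from $i$ to the meeting point and the minus sign on the branch from $j$. Intervals on one branch are nested. Intervals on different branches are weakly separated, by (a).

The discriminant is a quadratic form. On $(t-a)(t-b)$ and $(t-a')(t-b')$, its bilinear form equals $B=(a+b)(a'+b')-2ab-2a'b'$. Put $\Pi=(b-a)(b'-a')$. For nested intervals, $B-\Pi=2(a-a')(b'-b)\ge0$. For separated intervals, $-B-\Pi=2(a'-b)(b'-a)\ge0$. Integrating over all pairs proves (d), which is an instance of the reverse triangle inequality for a Lorentzian form. □

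We will use two consequences of (a).

- If $Q$ has $e$ exits, the sets of $\sigma$-slots and $y$-slots of $\mathcal C(Q)$ differ in at most $2e+4$ slots.
- The points whose intervals contain a given time in their interior form a ray of the tree. In particular, the spine is a ray.

## 4. Proximity of optimal schedules and optimal splittings

Fix a class $p_0$ and a radius $x_0$. Let $D(S)$ be the maximum of $|n_{p_0}^S(x_0)-n_{p_0}^y(x_0)|$ over the optimal splittings $y$ of $S$, with $D(\emptyset)=0$. We must show that $D(S_0)\lesssim1$.

We shrink the set of jobs in few steps, each of which lowers $D$ by $\lesssim1$. First we reduce $M$, then the radial width $L$, and finally $L$ and $\delta$ together. Throughout, $y$ is a sorted optimal splitting that attains $D(S)$. A step may return the empty set, in which case the process ends.

### 4.1. Passing to a subset

A job $j$ of class $p_0$ contributes to $n_{p_0}^S(x_0)-n_{p_0}^y(x_0)$ the indicator of $x_j\le x_0$, minus the fraction of its $y$-slots with $|t+p_0/2|\le x_0$. Since $\sigma$ and $y$ are sorted, the non-zero contributions have a common sign, and at most one is fractional. Call $j$ *displaced* if it contributes $\pm1$.

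**Lemma 3.** *Let $S'\subseteq S\subseteq S_0$. If $S'$ omits at most $k$ displaced jobs and has at most $k$ of its $y$-slots outside $T(S')$, then $D(S)\le D(S')+2k+1$. In particular, deleting few jobs lowers $D$ by $\lesssim1$.*

**Proof.** The restriction of $y$ to $S'$ is optimal for its own set of slots. The contributions of the jobs in $S'$ add up to at least $D(S)-k-1$ in absolute value. It remains to show that replacing $k$ slots changes the counts of some optimal splitting by at most $k$.

For each class $p$, form a directed path with one node per slot, in order of increasing $u=|t+p/2|$. It ends in a sink whose demand is the total length of the class in $S'$. Each available slot sends one unit of flow to its node on one of these paths. On the arc from $u$ to $u'$, a flow $N$ costs $(u'^2-u^2)$ times the total ratio of all but the first $N$ pieces of the class. This cost is convex in $N$. Up to a constant, the cost of an integral flow is that of the corresponding sorted splitting, and the counts $p\,n_p^y(x)$ are arc flows.

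Let $f$ and $f'$ be optimal integral flows for the two sets of slots. Decompose $f'-f$ conformally as $g+g'$, where $g$ consists of at most $k$ unit paths and $g'$ is a circulation. By convexity,
$$\operatorname{cost}(f+g)+\operatorname{cost}(f+g')\le\operatorname{cost}(f)+\operatorname{cost}(f').$$
The flow $f+g'$ is feasible for the first problem. Hence $f+g$ is optimal for the second, and it differs from $f$ by at most $k$ on each arc. □

We say that $S$ has *budget* $E$ if there is a set $A$ of few slots with $\sum_{t\notin A}r(t)\lesssim E$. In that case Lemma 2(b) gives
$$\int_{\text{tree}}\#\{\text{exits not in }A\}\,(b-a)\,d\lambda\lesssim E. \tag{8}$$

**Lemma 4.** *If $S$ has budget $E$ and $h>0$, then all but $\lesssim1+E/h$ displaced jobs lie within distance $h$ of a single job, called the centre.*

**Proof.** Number the displaced jobs $1,\dots,N$ in their original order, and put $u=|t+p_0/2|$. The difference $Q_k-Q_{k+1}$ is non-positive on the $y$-slots of $k$ and non-negative on those of $k+1$. It therefore equals $\gamma_k(u^2-\xi_k^2)$, where $\gamma_k=\rho_k-\rho_{k+1}\ge0$ and $\xi_k$ separates the values of $u$ on the two sets of slots. By Lemma 2(d), jobs $k$ and $k+1$ are at distance at most $2\gamma_k\xi_k$.

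All but $\lesssim1+E/h$ displaced jobs have $|x_j-x_0|\ge P$ and a $\sigma$-slot $t$ with $r(t)\le h/2$. If no displaced job has these two properties, any centre will do.

Suppose that the contributions are positive, and let $m$ be the last displaced job with the two properties. At its slot $t$ we have $u\le x_0-1$, while all $\xi_k\ge x_0$. Hence
$$h/2\ge r(t)\ge Q_m(t)-Q_1(t)=\sum_{k<m}\gamma_k(\xi_k^2-u^2)\ge\sum_{k<m}\gamma_k\xi_k .$$
So jobs $1,\dots,m$ are within distance $h$ of job $m$.

If the contributions are negative, let $m$ be the first such job. Now $u\ge x_0+1$ and $\xi_k\le x_0$, so $h/2\ge Q_m(t)-Q_N(t)\ge\sum_{k\ge m}\gamma_k\xi_k$. □

### 4.2. Reducing the spread of the ratios

We first extend Property 1 to jobs on opposite sides.

**Property 4.** *Deleting few jobs from $S_1$ leaves a set $S_2$ in which $x_k\le x_j/8$ implies $\rho_j-\rho_k\lesssim1/x_j$.*

**Proof.** Delete the $P^2$ innermost jobs on each side. For each power of two $x\ge x_*$, let $j$ be a remaining job of largest ratio with radius in $[4x,8x)$, if there is one. It suffices to show that fewer than $2P^2$ jobs of $S_1$ have radius at most $x$ and ratio below $\rho_j-K_1/x$. We then delete these jobs for every $x$.

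Suppose that there are $2P^2$ such light jobs. Consider the $P^2$ jobs next to $j$ towards the origin. They belong to $S_1$ and have radii at least $3x$. By Property 1, their ratios fall short of $\rho_j$ by $\lesssim1/x$.

By pigeonhole, there are $p$ and $p'$ for which we can choose $p'$ of these jobs from class $p$, and $p$ light jobs from class $p'$ on a single side. Both groups occupy $pp'$ slots. Exchanging their slots gives a balanced splitting of their union. For large $K_1$ it saves at least $K_1x/2$ by (2), whereas (3) bounds the saving by $\lesssim x$. This is a contradiction for large $K_1$. □

Call $S\subseteq S_2$ *solid* if $S=\bar S\cap S_2$. The hull of a solid set contains few other jobs.

**Property 5.** *A solid set has budget $M$.*

**Proof.** Between $\sigma$ and $y$, equally many pieces change side in each direction. Pair those moving one way with those moving the other way, and group the pairs by their ordered pair of classes $(p,p')$. From each group select fewer than $pp'$ pairs, so that the number left is divisible by $pp'$. Let $A$ be the set of $\sigma$-slots of the selected pieces. Then $|A|\le2P^4$.

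Define $z$ by placing the selected pieces in their $\sigma$-slots. The other pieces keep the side and the order they have in $y$, and fill the remaining slots. Each of them moves by at most $|A|$ positions in $T(S)$, and hence by a distance $\lesssim1$. The splitting $z$ is balanced because $\sigma$ is. Property 3 and Lemma 1 give $F(\sigma)-F(z)\lesssim M$. Since $z$ and $\sigma$ agree on $A$, it suffices to show that the slots outside $A$ contribute $\lesssim M$ to (5) for $z$.

Let $t_1<t_2<\cdots$ be the slots of $T(S)$ on one side. Put $R_m(t)=Q_{y(t_m)}(t)-\rho_0t^2$, with leading coefficient $\alpha_m\ge0$. By Property 3, $\sum_m\alpha_m\lesssim M$, and $|R_m'|\lesssim M$ within distance $\lesssim1$ of $t_m$.

The function $R_m-R_{m+1}$ is non-positive at $t_m$ and non-negative at $t_{m+1}$. It therefore has a zero $\zeta_m\in[t_m,t_{m+1}]$ with derivative $\kappa_m\ge0$. Since $R_m'(\zeta_m)-R_m'(\zeta_{m-1})\lesssim\alpha_m$, telescoping gives $\sum_m\kappa_m\lesssim M$.

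A piece moved from $t_i$ to $t_l$ contributes $(R_i-R_l)(t_l)$ to (5). This is a signed sum of few terms $(R_m-R_{m+1})(t_l)$, each of absolute value $\lesssim\kappa_m+\alpha_m+\alpha_{m+1}$. Each index $m$ occurs for few pieces, so the total is $\lesssim M$. □

**Lemma 5.** *If $S$ is solid and $M>K_3$, there is a solid or empty $S'\subseteq S$ with $D(S)-D(S')\lesssim1$ and, if it is non-empty, $M(S')\le M/2$.*

**Proof.** Put $h=M/K_2$ and take the centre from Lemma 4. Project each job to the first spine point on its path. This projection does not increase distances.

By (8), we can choose spine points $Q^-$ and $Q^+$ with few exits, at distances between $2h$ and $3h$ from the projection of the centre, with $Q^-$ at a lower level and $Q^+$ at a higher level. If the spine does not extend $3h$ upwards, treat $\mathcal C(Q^+)$ and $I(Q^+)$ as empty. Let
$$S''=\mathcal C(Q^-)\setminus\mathcal C(Q^+),\qquad U=I(Q^-)\setminus I(Q^+).$$
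The set $S''$ omits few displaced jobs. Its $\sigma$-slots, its $y$-slots and $T(S)\cap U$ differ in few slots. The region $U$ meets each side in an interval.

Call a job *good* if it is in $S''$ and all its $\sigma$-slots lie in $U\setminus A$. Let $S'$ consist of the jobs of $S$ in the hull of the good jobs. This set is solid or empty. Few jobs of $S'$ or of $S''$ fail to be good, so Lemma 3 gives $D(S)-D(S')\lesssim1$.

It remains to bound $M(S')$. The implied constants in the ratio estimates below do not depend on $K_2$. Let $\lambda$ be the level of $Q^-$, and let $t$ be a $\sigma$-slot of a good job $j$. Divide the levels in $[\lambda,\rho_j]$ on its path into three sets.

- The levels whose interval lies in $[-|t|/2,|t|/2]$ have measure at most $4r(t)/t^2\lesssim M/t^2$, by Lemma 2(b).
- The other levels outside the spine have measure $\lesssim1/|t|$, by Lemma 2(c).
- The other levels on the spine have $b-a\ge|t|/2$ and cover length at most $6h$. Their measure is at most $12h/|t|$.

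Consequently,
$$0\le x_j(\rho_j-\lambda)\lesssim1+h+M/x_* .$$

Now let $k\in S'$ be a job that is not good. Few jobs separate it from a good job of smaller radius on its side. Since $x_*$ is large, that job has radius at least $x_k/2$. Property 1 extends the upper bound above to $k$.

For a lower bound, let $X'$ be the largest radius in $S'$, which belongs to a good job. If $x_k\le X'/8$, Property 4 gives $\lambda-\rho_k\lesssim1/X'$. Otherwise Property 1, applied to a good job beyond $k$, gives the same bound.

Thus $M(S')\lesssim1+M/K_2+M/x_*$. This yields $M(S')\le M/2$ when $K_2$, $K_3$ and $x_*$ are large enough. □

### 4.3. Cutting at a radius

**Lemma 6.** *Let $S$ have $M\le K_3$, $L\ge4P$ and budget $E$. For some $x$, one of the two sets $\{j\in S:x_j\le x\}$ and $\{j\in S:x_j>x\}$, say $S'$, satisfies*
$$L(S')\le3L/4,\qquad D(S)-D(S')\lesssim1+XE/L .$$

**Proof.** Choose $x$ uniformly in the middle third of $[x_{\min},X]$, which has length at least $L/4$. Then $x\ge X/3$, and both sets have width at most $3L/4$.

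Put $\eta=1/(16X)$. Independently of $x$, choose a uniformly random translate of $\eta\mathbb Z$. The *cut points* are the points of the tree whose levels lie in this translate and exceed $\rho_0-\eta$. Assign each job to the first cut point on its path.

Two jobs assigned to the same point have ratios within $\eta$. By (6) and $|a+b|\le4X$, their weights are within $1/2$. They must therefore have equal length, since otherwise their weights would differ by at least $1-P\eta>1/2$.

For a set of jobs, call the number of its $\sigma$-slots in $[-x,x]$ minus the number of its $y$-slots there its *imbalance*. The jobs assigned to a cut point form its cluster minus some disjoint clusters from the next higher cut level. Hence the sum of the absolute imbalances of the classes is at most twice the corresponding sum over the clusters of the cut points. We bound the latter sum.

A cluster has imbalance zero unless one of its jobs has a $\sigma$-slot or a $y$-slot outside $[-x,x]$. By the definition of $M$ and Property 3, its level then exceeds $\rho_0$ by $\lesssim1/X$. So few cut levels matter.

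Call an exit $t$ of $Q$ *relevant* if $\operatorname{conv}(I(Q)\cup\{t\})$ contains $x$ or $-x$. By Lemma 2(a), the absolute imbalance of $\mathcal C(Q)$ is at most the number of relevant exits, plus 2 if $I(Q)$ contains $x$ or $-x$. Almost surely, the extra term occurs at most twice per level. Each slot of $A$ is an exit at most once per level. By Lemma 2(b), the expected number of all other relevant exits is at most
$$\frac1\eta\cdot\frac8L\sum_{t\notin A}r(t)\lesssim XE/L .$$

We can therefore fix $x$ so that all class imbalances are $\lesssim1+XE/L$ in absolute value. The jobs of radius at most $x$ form an initial segment of each class, and $y$ is sorted. So their $y$-slots, their $\sigma$-slots and $T(S)\cap[-x,x]$ differ in $\lesssim1+XE/L$ slots.

Keep the inner set if $x_0\le x$, and the outer set otherwise. For a discarded displaced job, $x$ separates its radius from the values $|t+p_0/2|$ of its $y$-slots. There are thus $\lesssim1+XE/L$ such jobs, and Lemma 3 applies. □

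### 4.4. Narrow sets

Once $L$ is much smaller than $X$, Lemma 6 requires a budget much smaller than 1. The next two results provide it.

**Property 6.** *Let $S$ have $M\le K_3$ and $L\le X/(12K_3)$. Deleting at most $2P^2$ jobs leaves a set $S_3$ such that each non-empty subset has, in terms of its own parameters, $\Delta\lesssim1/X$, $|t|\ge X/2$ on all its slots, and budget $X\delta+L/X$.*

**Proof.** We have $\Delta\le2K_3/X$ and $L\Delta\le1/6$. The first two claims follow from this and $L\le X/12$.

Suppose that a splitting gives a tardy slot $t$ to $i$ and an early slot $t'$ to $k$, where $p_i>p_k$. Then $|t+t'|\le2L$ and $w_i-w_k\ge1-L\Delta$. By (2), exchanging the two slots saves at least $(t-t')(1-3L\Delta)\ge X/2$.

On each side, delete the jobs of every class that has fewer than $P$ jobs there. Suppose that a remaining tardy job has length $p$ and a remaining early job has length $p'<p$. Exchanging the slots of $p'$ tardy jobs of class $p$ and $p$ early jobs of class $p'$ is balanced and saves at least $x_*/2$. But (3) bounds the saving by $\lesssim1$, a contradiction.

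Thus, in any subset of $S_3$, the schedule $\sigma$ fills the early slots with the longest classes. By the exchange above, so does every optimal splitting $y$. Each class therefore has equally many early slots in $\sigma$ and in $y$, so $y$ is balanced. The budget follows from (3) and (5), with $A=\emptyset$. □

Call the non-empty subsets of $S_3$ *narrow*.

**Lemma 7.** *If $S$ is narrow and $X\delta>K_4L/X$, there is $S'\subseteq S$ with $\delta(S')\le\delta/2$ and $D(S)-D(S')\lesssim1$.*

**Proof.** The set has budget $X\delta$. Put $h=X\delta/K_4>L/X$ and take the centre from Lemma 4. Choose $h'$ uniformly in $[h,2h]$, and let $S'$ consist of the jobs within distance $h'$ of the centre. It omits few displaced jobs.

Almost surely, the *sphere* of points at distance exactly $h'$ is finite and contains no job or branch point. One of its points lies on the path of the centre, and $S'$ is the cluster of that point minus the clusters of the others. By (8), the expected total number of exits of sphere points is $\lesssim1$.

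The expected number of sphere points is also $\lesssim1$. To see this, consider the at most two time intervals occupied by $\bar S$, each of length at most $L$. The tree points whose intervals contain one of their endpoints form at most four rays, and each ray meets the sphere at most twice. Every other tree point has its interval inside one of the two time intervals. By Lemma 2(c) and $\Delta\lesssim1/X$, the levels of these points lie in a range of length $\lesssim1/X$. By Lemma 2(a), these points have total length $\lesssim L/X<h$, so in expectation few of them lie on the sphere.

For some $h'$, the $\sigma$-slots and the $y$-slots of $S'$ therefore differ in few slots, and Lemma 3 applies.

It remains to bound $\gamma=|\rho_i-\rho_j|$ for jobs $i,j\in S'$ of the same class $p$. The route between them in the tree has length at most $4h$. Every spine interval has length at least $X/2$, so the spine part of the route spans levels of measure at most $8h/X$. Take $y$-slots $t_i$ and $t_j$ of the two jobs.

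Suppose that these slots are on the same side. Differentiate (7) at $t_i$. Each interval on the route contains $t_i$ or $t_j$, so $|2t_i-a-b|\le(b-a)+2L$. Outside the spine, the route spans levels of measure $\lesssim1/X$ by Lemma 2(c). Hence
$$\gamma|2t_i+p|\lesssim h+L(1+h)/X\lesssim h .$$

Suppose that the slots are on opposite sides. The two paths then meet on the spine. Let $\alpha$ be the integral of $|a+b|$ over their parts outside the spine. These parts move the linear coefficient in opposite directions, while $|a+b|\le b-a$ on the spine. Since $|w_i-w_j|=p\gamma$, we obtain $\alpha\le4h+P\gamma$. Comparing levels gives $\gamma\le2(\alpha+4h)/X$, and so $X\gamma\le32h$.

In both cases $X\gamma\lesssim X\delta/K_4$, with an implied constant independent of $K_4$. A large $K_4$ gives $\gamma\le\delta/2$. □

### 4.5. Proof of Theorem 2

The passage from $S_0$ to the solid set $S_2$ deletes few jobs. We then proceed in three stages, stopping if the set becomes empty.

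1. Apply Lemma 5 until $M\le K_3$. Initially $M\le1+nP\Gamma$, so this takes few steps.
2. Apply Lemma 6 while $L>X/(12K_3)$. The sets remain solid, so they have budget $M\le K_3$, and each step lowers $D$ by $\lesssim1$. Then pass to the set $S_3$ of Property 6.
3. While $L\ge4P$, apply Lemma 7 if $X\delta>K_4L/X$, and Lemma 6 otherwise. In the latter case the budget is $\lesssim L/X$, so the step again lowers $D$ by $\lesssim1$.

Each use of Lemma 6 multiplies $L$ by at most $3/4$. Each use of Lemma 7 at least halves $\delta$ and requires $\delta>(nP)^{-2}$. There are therefore few steps in total. The final set has $O(P)$ jobs, so its value of $D$ is $O(P)$. Hence $D(S_0)\lesssim1$. □

## 5. Resolution within a dynamic programming framework

Fix an offset $\theta$ and consider schedules without idle time that cover the origin and start in $\theta+\mathbb Z$, no earlier than $-d$. Let $\sigma$ be a sorted optimal schedule of this kind.

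### 5.1. States

A *state* $(v,a)$ consists of a vector $v\in\mathbb Z_{\ge0}^P$ and a time $a\in(\theta+\mathbb Z)\cap[-nP,0]$. It represents a block that starts at $a$ and contains the first $v_p$ jobs of each class $p$. A transition attaches the next job of some class to either end of the block and pays the cost of that job.

Every path from an empty block to a full block with $a\ge-d$ describes a feasible schedule and has its cost. Any chain of closed sets of $\sigma$ that grows one job at a time gives such a path. Using all vectors $v$ yields the elementary $n^{O(P)}$ algorithm.

### 5.2. Reducing the states

Call a state a *checkpoint* if its vector exceeds that of some set $\{1,\dots,k\}$, in each coordinate, by between 0 and the bound in Property 2(a). There are $n^2(P\log n)^{O(P)}$ checkpoints. Let $K$ be one plus the bound of Theorem 2 for $\Gamma=4$. The algorithm is as follows.

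1. Put into a list all vectors whose entries are at most the bound on $|B_0|$ in Property 2.
2. For each pair of checkpoints $(v,a)$ and $(v',a')$ such that the jobs and the time interval of the first are contained in those of the second:
   - compute an optimal splitting $y$ of the additional jobs over the additional slots;
   - add to the list every integer vector within maximum-norm distance $K$ of $v+(n_p^y(x))_p$ for some $x$.
3. Compute a shortest path using only states whose vectors are in the list.

**Proof of Theorem 1.** Take the sets $B_i$ of Property 2. Order the jobs by listing $B_0$, then $B_1\setminus B_0$, and so on, each by increasing radius with ties broken by job number. Every initial segment of this order is closed, so the order describes a path for $\sigma$.

Step 1 lists the vectors of this path up to $B_0$. Each $B_i$ gives a checkpoint, with vector $v$ say. At most two jobs share a radius. So within the ring $S=B_{i+1}\setminus B_i$, each vector on the path is within distance 1 of $v+(n_p^S(x))_p$ for some $x$. By Theorem 2, Step 2 lists this vector, whichever optimal splitting it computes. Step 3 therefore returns a schedule at least as good as $\sigma$.

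Step 2 solves $n^4(P\log n)^{O(P)}$ assignment problems, each in $O((nP)^3)$ operations. Each adds $n(P\log n)^{O(P)}$ vectors, so Step 3 has $n^6(P\log n)^{O(P)}$ states and transitions. The total is $n^7(P\log n)^{O(P)}$. Since $(\ln n)^k\le k!\,n$, this is at most $P^{O(P)}n^8$. Taking $\theta=0$ proves (a).

For (b), an optimal schedule with real starting times either starts at $-d$ or satisfies $\sum_jw_jC_j=0$ (Property 2 of Pereira & Vásquez, 2017). With integer weights, it therefore starts at a multiple of $1/W$, and it suffices to try $W$ offsets.

For the approximation, the offset $\theta=0$ covers the first case. In the second case put $W=\sum_jw_j$ and $W'=W-\max_jw_j$. At most one job has radius below $1/2$, so the optimum is at least $W'/4$. A job $i$ of largest weight satisfies
$$W|C_i|=\Big|\sum_jw_j(C_i-C_j)\Big|\le nPW' .$$
Let $\zeta=\varepsilon W'/(2W)$. Delaying the schedule until $C_i$ is a multiple of $\zeta$ adds at most $W\zeta^2\le\varepsilon W'/4$ to its cost. It thus suffices to try as offsets the $O(nP/\varepsilon)$ multiples of $\zeta$ of absolute value at most $nPW'/W+\zeta$.

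The WCTV problem is the case $d=\sum_jp_j$. □

## 6. Conclusions

With integer starting times, the superpolynomial part of the complexity of the WMSDP can be confined to the largest processing time, with no condition on the weights or the due date. The reason is that an optimal schedule decomposes into rings, on each of which a transportation problem determines the cumulative number of jobs of every length up to $(P\log n)^{O(1)}$.

The result is a worst-case guarantee. We have not optimized the exponents or implemented the algorithm. It leaves open whether the dependence on $\log n$ and $\Gamma$ can be removed from Theorem 2, and whether the factor $W$ can be removed from the exact bound for real starting times.
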